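# Dual Coordinate Ascent with Strictly Convex Costs and Linear Constraints: A Short Convergence Proof under Local Polyhedrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tseng's block coordinate relaxation method for

$$\min\{f(x)\mid Ex\ge b\},$$

where $f$ is strictly convex, lower semicontinuous, continuous on its effective domain $S$, and has a finite conjugate. Suppose that $S$ coincides with a polyhedral set near one feasible point, and that the order of relaxation is essentially cyclic or Gauss-Southwell. We give a short, self-contained proof that the primal iterates converge to the solution and the dual costs to the optimal cost. One inequality bounds both the primal iterates and the duality gap.

Parts (b) and (c) of the main theorem of Tseng's 1988 report follow, with one hypothesis of (b) removed. Part (a) follows under a local closedness property that Tseng's proof invokes but his assumptions do not imply. An example shows that part (a), read literally without this property, is false.

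KEY WORDS: dual ascent, strict convexity, polyhedral cone, duality gap

## 1. Introduction

We are concerned with the convex program

$$\text{Minimize } f(x)\quad\text{subject to } Ex\ge b,\tag{P}$$

where $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, $b\in\mathbb R^n$, and the $n\times m$ matrix $E$ has no zero row. Put $S=\{x\mid f(x)<+\infty\}$ and $X=\{x\mid Ex\ge b\}$. Norms are Euclidean, and inequalities and minima of vectors are componentwise. A subscript $I$ selects the rows or components indexed by $I$. We write int, ri, cl and aff for interior, relative interior, closure and affine hull.

Throughout, $S\cap X\neq\emptyset$ and the following assumption from Tseng's report [1] is in force.

**Assumption A:** $f$ is strictly convex and lower semicontinuous, its restriction to $S$ is continuous, and its conjugate $g(t)=\sup_x\{\langle t,x\rangle-f(x)\}$ is finite everywhere.

The constraint qualification in [1] is the first of the next two conditions. Our proof uses the second.

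**Assumption B:** $S=S^1\cap S^2$ for convex sets $S^1,S^2$ with $\mathrm{cl}(S^1)$ polyhedral and $S^1\cap\mathrm{ri}(S^2)\cap X\ne\emptyset$.

**Assumption B′:** On a neighborhood of some $y\in S\cap X$, the set $S$ coincides with a polyhedral set.

The finite convex function $g$ is continuous, and $f(x)\ge \lambda\|x\|-\max_{\|t\|=\lambda}g(t)$ for every $\lambda>0$. Therefore

$$f(x)/\|x\|\to+\infty\quad\text{as }\|x\|\to\infty.\tag{1.1}$$

It follows that the level sets of $f$ are compact, that (P) has a unique solution $x^*$, and that the minimum in

$$q(p)=\min_x\{f(x)+\langle p,b-Ex\rangle\}$$

is attained at a unique point $\chi(p)$. The dual program is

$$\text{Maximize } q(p)\quad\text{subject to } p\ge0.\tag{D}$$

The function $q$ is finite and concave, hence continuous. Its definition says that

$$\langle p,Ex-b\rangle\le f(x)-q(p)\quad\forall x\in S,\qquad\text{with equality at }x=\chi(p).\tag{1.2}$$

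In particular $q(p)\le f(x^*)$ for all $p\ge0$.

Coordinate ascent on (D) goes back to Hildreth [2] and Bregman [3]. The difficulty in analyzing it is that (D) may have unbounded level sets and no solution. Tseng and Bertsekas [4] treated nondifferentiable, nonseparable costs, and Tseng [1] extended their analysis to inexact block steps. The resulting theorem, Proposition 1 of [1], asserts the following under Assumptions A and B and either order of relaxation described in §2:

- **(a)** The primal iterates converge to $x^*$.
- **(b)** The dual costs converge to $f(x^*)$, provided that $\mathrm{cl}(S)$ is polyhedral and the directional derivatives of $f$ along unit directions within $S$ are bounded near $x^*$.
- **(c)** The dual iterates are bounded and their limit points solve (D), provided that $\mathrm{int}(X)\cap S\ne\emptyset$.

The argument of [1] and [4] is the only proof in this generality that we know of. It uses a boundedness lemma, upper semicontinuity of directional derivatives, strong duality, and a perturbation argument at a limit point. It then handles (b) and (c) separately. Kiwiel [5] developed a complementary framework for free-steering orders of relaxation.

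We replace these ingredients by one observation (Lemma 1). The dual iterates may be unbounded, but as linear functionals they are uniformly bounded above on the unit vectors of a certain polyhedral cone. Applied to the slack vector, this bounds the primal iterates. Applied to the residual of the optimality conditions, it bounds the duality gap. Beyond elementary convexity we use only the Minkowski-Weyl theorem: finitely generated cones are polyhedral, and bounded polyhedral sets are convex hulls of finite sets ([6], Theorem 19.1).

Several of the ideas have precedents. Auslender, Cominetti and Crouzeix [7] studied when stationary dual sequences are maximizing despite unbounded level sets. Peyré [8] bounds the dual error of entropic projections by residuals, using a bound on the dual iterates in a quotient seminorm. Lemma 1 is related to the classical Slater bound on multipliers and to the upper semicontinuity of convex functions on polytopes ([6], Theorem 10.2). The essentially cyclic case of Lemma 3 follows the idea of Lemmas 3 and 4 in [1].

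The statement of (a) needs one correction. Its proof in [1] asserts that $S^1$ is closed near a certain point of $S\cap X$. Assumptions A and B do not imply this, and (a) can fail without it. We prove (a) whenever that assertion holds at even one point of $S\cap X$, and also whenever $\mathrm{ri}(S^1)\cap\mathrm{ri}(S^2)\ne\emptyset$. Parts (b) and (c) need no correction. These comments concern the 1988 report; we have not compared its journal version.

We recall the algorithm in §2 and prove convergence in §3. The counterexample is in §4, and §5 gives an extension to strongly convex costs.

## 2. Block Coordinate Relaxation Algorithm

Fix $\gamma\in(0,1]$ and a collection $\mathcal C$ of nonempty sets whose union is $N=\{1,\dots,n\}$. Each $I\in\mathcal C$ carries two continuous nonnegative functions: $\phi_I(\eta,\pi)$, defined for $\eta,\pi\in\mathbb R^{|I|}$ with $\pi\ge0$, and $\delta_I(\eta,\eta')$, defined for $\eta,\eta'\in\mathbb R^{|I|}$. The function $\delta_I$ vanishes exactly when $\eta=\eta'$.

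The function $\phi_I$ is required to be bounded away from zero exactly when the vector $\pi-[\pi+b_I-\eta]^+=\min\{\pi,\eta-b_I\}$ is. By passing to subsequences we see that, along any sequence of arguments,

$$\phi_I(\eta,\pi)\to0\iff\min\{\pi,\eta-b_I\}\to0.\tag{2.1}$$

The algorithm starts from any $p^0\ge0$. Write $x^r=\chi(p^r)$, and let $f'(x;d)$ denote the directional derivative.

**Block Coordinate Relaxation (BCR) Iteration.** At iteration $r$, select a block $I=I^r\in\mathcal C$ and a vector $p^{r+1}\ge0$ such that

$$p_i^{r+1}=p_i^r\quad\forall i\notin I,\tag{2.2a}$$

$$q(p^{r+1})-q(p^r)\ge\gamma\,[f(x^{r+1})-f(x^r)-f'(x^r;x^{r+1}-x^r)],\tag{2.2b}$$

$$\delta_I(E_Ix^{r+1},E_Ix^r)\ge\phi_I(E_Ix^{r+1},p_I^{r+1}).\tag{2.2c}$$

Our results apply to every infinite sequence generated in this way. Conditions for the existence of the steps are given in §5 of [1]. The two orders of relaxation are as follows.

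**Assumption C (Essentially Cyclic):** There is a $T$ such that $I^r\cup\dots\cup I^{r+T}=N$ for all $r$.

**Assumption D (Gauss-Southwell):** There is a $\rho\in(0,1]$ such that, for all $r$,

$$\phi_{I^r}(E_{I^r}x^r,p^r_{I^r})\ge\rho\max_{I\in\mathcal C}\phi_I(E_Ix^r,p^r_I).$$

## 3. Main Convergence Theorem

Define the slack, the residual and the midpoint gap by

$$s^r=Ex^r-b,\qquad e^r=\min\{p^r,s^r\},\qquad J(x,z)=f(x)+f(z)-2f\!\left(\tfrac{x+z}2\right).$$

For $x,z\in S$, strict convexity makes $J(x,z)$ positive unless $x=z$. Convexity also gives $f'(x;z-x)\le2[f(\frac{x+z}2)-f(x)]$, so (2.2b) implies

$$q(p^{r+1})-q(p^r)\ge\gamma J(x^r,x^{r+1})\ge0.\tag{3.1}$$

Thus $q(p^r)$ increases to a limit $q^\infty\le f(x^*)$. Assumption B′ is in force in the three lemmas below.

**Lemma 1** There is an $M\ge0$ such that $\langle p^r,u\rangle\le M\|u\|$ for all $r$ and all $u$ that satisfy $u\le Ex-b$ for some $x\in S$.

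**Proof:** Take $y$ from Assumption B′. The intersection of $S$ with a small closed cube centered at $y$ is the convex hull of finitely many points $v^1,\dots,v^k\in S$. Let $K$ be the polyhedral cone generated by $Ey-b$, the vectors $Ev^j-b$, and the negatives of the coordinate vectors.

For $x\in S$, the segment from $y$ to $x$ starts inside the cube, so $x=y+\sum_j\lambda_j(v^j-y)$ with all $\lambda_j\ge0$. Since $Ey\ge b$,

$$Ex-b\le(Ey-b)+\sum_j\lambda_j(Ev^j-b).$$

Hence every $u$ in the statement belongs to $K$.

We have $p^r\ge0$, and (1.2) and (3.1) give $\langle p^r,Ex-b\rangle\le f(x)-q(p^0)$ for $x\in S$. So $\sup_r\langle p^r,a\rangle$ is finite for each generator $a$ of $K$, and therefore for each $a\in K$. The set $K\cap[-1,1]^n$ is the convex hull of finitely many points of $K$. A single $M$ thus bounds $\langle p^r,a\rangle$ from above on this set, for all $r$. For $u\ne0$, take $a=u/\|u\|$. Q.E.D.

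**Lemma 2** The points $x^r$ and $x^*$ lie in a compact convex set $L\subseteq S$, and $x^{r+1}-x^r\to0$.

**Proof:** By (1.2) and Lemma 1 with $u=s^r$,

$$f(x^r)=q(p^r)+\langle p^r,s^r\rangle\le f(x^*)+M\|Ex^r-b\|.$$

In view of (1.1), $\{x^r\}$ is bounded. The same inequality then bounds $f(x^r)$ from above, so we may take $L$ to be a level set of $f$. On the compact set $L\times L$, the function $J$ is continuous and vanishes only on the diagonal. Hence, for sequences in $L$,

$$J(y^r,z^r)\to0\implies y^r-z^r\to0.\tag{3.2}$$

By (3.1), $J(x^r,x^{r+1})\to0$. Q.E.D.

**Lemma 3** Under Assumption C or D, $\liminf_r\|e^r\|=0$.

**Proof:** By Lemma 2 and the uniform continuity of the finitely many $\delta_I$ on compact sets, the left side of (2.2c) tends to zero. So (2.1) gives $\|e^{r+1}_{I^r}\|\to0$.

If $h$ is the last iteration before $r$ with $i\in I^h$, then $p_i^r=p_i^{h+1}$ by (2.2a), and so

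$$|e_i^r|\le\|e^{h+1}_{I^h}\|+\|s^r-s^{h+1}\|.\tag{3.3}$$

By Lemma 2, the right side tends to zero if $r\to\infty$ while $r-h$ stays bounded. Under Assumption C we have $r-h\le T+1$ for every $i$, so $e^r\to0$.

Now let Assumption D hold. Some block is repeated within any $|\mathcal C|+1$ consecutive iterations. Hence there are infinitely many $r$ such that $I^r$ was also used in one of the preceding $|\mathcal C|$ iterations. Along these $r$, (3.3) gives $\|e^r_{I^r}\|\to0$, so $\phi_{I^r}(E_{I^r}x^r,p^r_{I^r})\to0$ by (2.1). Assumption D then gives $\phi_I(E_Ix^r,p_I^r)\to0$ for every $I\in\mathcal C$. By (2.1) again, $e^r\to0$ along these $r$. Q.E.D.

**Proposition 1** Under Assumptions A and B′ and either Assumption C or D,

$$x^r\to x^*\qquad\text{and}\qquad q(p^r)\to f(x^*).$$

**Proof:** Each component of $e^r$ equals that of $p^r$ or that of $s^r$, so $\langle p^r-e^r,s^r-e^r\rangle=0$. Since $e^r\le Ex^r-b$, Lemma 1 applies to $u=e^r$. With (1.2) we obtain

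$$f(x^r)-q(p^r)=\langle p^r,s^r\rangle=\langle p^r,e^r\rangle+\langle s^r,e^r\rangle-\|e^r\|^2\le(M+\|s^r\|)\,\|e^r\|.\tag{3.4}$$

By Lemmas 2 and 3, there is a subsequence along which $e^r\to0$ and $x^r\to x'\in L$. The inequality $s^r\ge e^r$ shows that $x'\in X$, and (3.4) shows that $f(x')\le q^\infty$. Thus $f(x^*)\le f(x')\le q^\infty\le f(x^*)$, which proves the second claim.

For the first claim, apply (1.2) at the midpoint of $x^r$ and $x^*$:

$$2f\!\left(\tfrac{x^r+x^*}2\right)\ge2q(p^r)+\langle p^r,s^r\rangle+\langle p^r,Ex^*-b\rangle\ge q(p^r)+f(x^r).$$

Hence $J(x^r,x^*)\le f(x^*)-q(p^r)\to0$, and $x^r\to x^*$ by (3.2). Q.E.D.

To recover Tseng's theorem we check Assumption B′ in each of its three cases. Say that a set is *closed near* a point if its intersection with some closed ball of positive radius about that point is closed.

**Corollary 1** Let Assumption A and either Assumption C or D hold, with $S\cap X\neq\emptyset$. Then $x^r\to x^*$ and $q(p^r)\to f(x^*)$ in each of the following cases.

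**(a)** Assumption B holds, and either $S^1$ is closed near some point of $S\cap X$ or $\mathrm{ri}(S^1)\cap\mathrm{ri}(S^2)\ne\emptyset$.

**(b)** $\mathrm{cl}(S)$ is polyhedral.

**(c)** $\mathrm{int}(X)\cap S\ne\emptyset$. In this case $\{p^r\}$ is also bounded, and all its limit points solve (D).

**Proof:** First note that $S$ coincides with $\mathrm{cl}(S)$ near each $y\in S$. Indeed, by continuity $f\le f(y)+1$ on $S\cap U$ for some open ball $U$ about $y$, and lower semicontinuity extends this bound to $\mathrm{cl}(S)\cap U$. This gives Assumption B′ in case (b).

In case (a), let $y^0\in S^1\cap\mathrm{ri}(S^2)\cap X$. Suppose that $S^1$ is closed near $x'\in S\cap X$. For small $\lambda>0$, the point $y=(1-\lambda)x'+\lambda y^0$ lies in $S^1\cap\mathrm{ri}(S^2)\cap X$, and $S^1$ coincides with $\mathrm{cl}(S^1)$ near $y$. So near $y$ the set $S$ coincides with the polyhedral set $\mathrm{cl}(S^1)\cap\mathrm{aff}(S^2)$.

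Suppose instead that the two relative interiors meet. Then $\mathrm{cl}(S)=\mathrm{cl}(S^1)\cap\mathrm{cl}(S^2)$ ([6], Theorem 6.5). By the first paragraph, $S$ coincides with $\mathrm{cl}(S^1)\cap\mathrm{aff}(S^2)$ near $y^0$.

In case (c), the open set $\mathrm{int}(X)$ meets $S$, so it contains some $y\in\mathrm{ri}(S)$. Near $y$ we have $S=\mathrm{aff}(S)$, which gives Assumption B′. Since $E$ has no zero row, every component of $Ey-b$ is positive. The inequalities $p^r\ge0$ and $\langle p^r,Ey-b\rangle\le f(y)-q(p^0)$ therefore bound $\{p^r\}$. Any limit point $p$ satisfies $p\ge0$ and $q(p)=f(x^*)$, so it solves (D). Q.E.D.

## 4. Assumption B Alone Is Not Sufficient

Assumption B places no restriction on the shape of $S^1$ inside a facet of its closure. A curved domain can be placed there, as we now show.

**Proposition 2** There is a problem satisfying Assumptions A and B, and a BCR sequence satisfying Assumptions C and D, such that $x^r$ converges to a point other than $x^*$.

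**Proof:** Let $f(x)=\|x\|^2/2$ on the closed convex cone

$$S=\{x\in\mathbb R^4\mid x_2^2\le x_1x_3,\ x_1\ge0,\ x_3\ge0,\ x_4=0\},$$

and let $f=+\infty$ elsewhere. Take $Ex=(-x_1,x_2)$ and $b=0$. Assumption A holds, and $x^*=0$. Assumption B holds with the convex sets $S^1=S\cup\{x\mid x_4>0\}$ and $S^2=\{x\mid x_4=0\}$, because $\mathrm{cl}(S^1)$ is a half-space and $0\in S^1\cap\mathrm{ri}(S^2)\cap X$.

For $0<\theta\le1$, put

$$p(\theta)=(\theta^{-2}-\theta^2,\ \theta+2\theta^{-1})\ge0,\qquad x(\theta)=(\theta^2,\theta,1,0)\in S.$$

The vector $\nu=E^Tp(\theta)-x(\theta)=(-\theta^{-2},2\theta^{-1},-1,0)$ is orthogonal to $x(\theta)$. It also satisfies $\langle\nu,z\rangle\le0$ for all $z\in S$, by the arithmetic-geometric mean inequality. So $x(\theta)$ is the projection of $E^Tp(\theta)$ onto $S$, that is, $x(\theta)=\chi(p(\theta))$. Consequently

$$q(p(\theta))=-\tfrac12(1+\theta^2+\theta^4),\qquad\min\{p(\theta),Ex(\theta)\}=(-\theta^2,\theta).$$

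Choose $\mathcal C=\{N\}$, $\gamma=1$, $\phi_N(\eta,\pi)=\|\min\{\pi,\eta\}\|$, $\delta_N(\eta,\eta')=\|\eta-\eta'\|$, and $p^r=p(2^{-r})$. With a single block, (2.2a) and Assumptions C and D are automatic. For the step from $p(2\theta)$ to $p(\theta)$, conditions (2.2b) and (2.2c) read

$$\tfrac12(3\theta^2+15\theta^4)\ge\tfrac12(\theta^2+9\theta^4),\qquad\sqrt{\theta^2+9\theta^4}\ge\sqrt{\theta^2+\theta^4}.$$

Both hold, yet $x^r\to(0,0,1,0)\ne x^*$. Q.E.D.

## 5. Conclusion and Extensions

Under Assumptions A and B′, the order of relaxation enters the proof only through the conclusion $\liminf_r\|e^r\|=0$ of Lemma 3. Any order with this property yields convergence of the whole primal sequence and of the dual costs.

As an example, keep Assumptions A and B′ and consider the setting of §4 of [1]. There, for some $\sigma>0$ and $\omega>1$,

$$f(z)-f(x)-f'(x;z-x)\ge\sigma\|z-x\|^\omega\qquad\forall x,z\in S.$$

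Every coordinate is relaxed at least once in each window $[\tau_k,\tau_{k+1}]$, where the lengths $\beta_k=\tau_{k+1}-\tau_k\ge1$ satisfy $\sum_k\beta_k^{1-\omega}=\infty$.

By (2.2b), $\sum_r\|x^{r+1}-x^r\|^\omega<\infty$. Let $a_k$ be the sum of $\|x^{r+1}-x^r\|$ over the at most $2\beta_k$ integers $r$ in the $k$th window. Each $r$ lies in at most two windows, so Hölder's inequality gives $\sum_ka_k^\omega\beta_k^{1-\omega}<\infty$. Hence $\liminf_ka_k=0$. At $r=\lfloor\tau_{k+1}\rfloor+1$, inequality (3.3) bounds each $|e_i^r|$ by $\|E\|a_k+o(1)$, so $\liminf_r\|e^r\|=0$.

Thus $x^r\to x^*$ and $q(p^r)\to f(x^*)$ in this setting too. Proposition 2(a) of [1] gives convergence only along a subsequence.
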